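# LOCAL MINIMA AND LOCALLY MINIMAL VERTICES OF THE MINIMUM MAXIMAL FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global methods for the minimum maximal flow problem call a local search which moves between adjacent extreme maximal flows until it reaches a local minimum. We ask what this local phase costs, and find that the answer depends on whether the local minimum has to be a vertex. For every network with integer capacities we compute a local minimum in pseudo-polynomial time, and hence in polynomial time for unit capacities. In contrast, finding a local minimum which is a vertex is NP-hard already for acyclic networks with $n$ arcs of unit capacity. So is finding one on a face of dimension at most $n^{1-\delta}$, for any fixed $\delta\in(0,1)$. With capacities written in binary, adjacent vertex search can take exponentially many steps under every pivoting rule.

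*Key words and phrases.* minimum maximal flow, local minimum, optimization over efficient sets, adjacent vertex search, computational complexity.

## 1. Introduction

Let $N(V,E,s,t,c)$ be a directed network with $m+2$ nodes, $n$ arcs, source $s$, sink $t$ and positive integer capacities $c_h$. Parallel arcs are allowed. With $A$ the node-arc incidence matrix without the rows of $s$ and $t$, the feasible flows form the polytope

$$X=\{\,x\mid x\in\mathbb R^n;\ Ax=0;\ 0\le x\le c\,\}, \tag{1.1}$$

whose vertices are integral. A feasible flow $x$ is *maximal* if no other feasible flow $x'$ satisfies $x'\ge x$. We write $X_M$ for the set of maximal flows and $dx$ for the *flow value*, the net outflow of $x$ at $s$. The minimum maximal flow problem is

$$P\qquad\left|\begin{array}{ll}\min & dx\\ \text{s.t.} & x\in X_M.\end{array}\right.$$

A maximal flow $x$ is a *local minimum* if $dx\le dx'$ for all $x'\in X_M$ in some neighborhood of $x$. If it is also a vertex of $X$, we call it a *locally minimal vertex*.

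Problem $P$ is NP-hard. Global methods for it are due to Shi and Yamamoto [12], Shigeno, Takahashi and Yamamoto [13], Gotoh, Thoai and Yamamoto [4] and Yamamoto and Zenke [16]. The method of [4] alternates branch and bound with *Adjacent Vertex Search* (AVS), a technique going back to Philip [10]. From a vertex $x\in X_M$, AVS moves along an edge $[x,x']\subseteq X_M$ of $X$ with $dx'<dx$, and it stops when there is no such edge. Its possible outputs are exactly the locally minimal vertices. It is observed in [4] that each step gains at least one unit, so that at most $n$ steps occur when the capacities are one.

We ask whether this local phase is in fact easier than Problem $P$. There are two versions of the question. A local minimum may lie in the relative interior of a face on which $dx$ is constant. The vertices of that face have the same value, but they belong to further faces in $X_M$ and need not be local minima. We obtain the following answers.

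- Some local minimum can be found in pseudo-polynomial time, and in polynomial time for unit capacities (Theorem 3.1).
- Finding a locally minimal vertex is NP-hard for acyclic networks with unit capacities, and the stopping test of AVS is coNP-complete there (Theorem 4.1).
- AVS can be forced to make $2^k$ steps in a network with $O(k)$ arcs and capacities of $O(k)$ bits (Theorem 5.1).

Thus the restriction to vertices, which loses nothing in the global problem, makes the local problem intractable. Whether the first result extends to polynomial time for capacities written in binary is left open.

Hardness of *testing* local optimality was shown for quadratic programs by Murty and Kabadi [7] and Pardalos and Schnitger [8], and for linear bilevel programs by Vicente, Savard and Júdice [15]. Pardalos and Vavasis [9] pointed out that one might nevertheless be able to *find* some easily verified local minimum. Unless $\mathrm P=\mathrm{NP}$, this was excluded by Ahmadi and Zhang [1] for quadratic programs and by Prokopyev and Ralphs [11] for linear bilevel programs. Polynomial algorithms for a local minimum are known for concave knapsack problems, by Moré and Vavasis [6], and for linear bilevel programs with one upper-level variable, by Sugishita and Carvalho [14]. None of these results covers Problem $P$. For unit capacities it realizes the possibility raised in [9], but only if one gives up vertices. We know of no earlier separation of this kind.

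Section 2 describes local minima in terms of paths. The algorithm is given in Section 3, the hardness results in Section 4, and the long runs of AVS in Section 5. Section 6 concludes.

## 2. Equivalent Formulations of Local Optimality

Paths and cycles are simple, and they are directed unless stated otherwise. Given $x\in X$, an arc $h$ is *empty* if $x_h=0$, *full* if $x_h=c_h$, and *free* otherwise. An arc which is not full is *open*. A path is open, or free, if all its arcs are. A single node counts as both an open and a free path.

We use the flow decomposition theorem [2]. It states that every $w$ with $Aw=0$ is a positive combination of signed incidence vectors of undirected cycles and of undirected paths between $s$ and $t$, each of which is positive only where $w$ is positive and negative only where $w$ is negative. Consequently,

$$x\in X_M\iff x\text{ has no open cycle, no open }s\text{–}t\text{ path and no open }t\text{–}s\text{ path}; \tag{2.1}$$

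compare Lemma 2.2 of [4]. In particular, $X_M$ is a union of faces of $X$.

Let $G_x$ be the graph on $V$ which has a *forward copy* $(i,j)$ of each nonempty arc $(i,j)$ and a *backward copy* $(j,i)$ of each open arc $(i,j)$. It is the reverse of the usual residual graph. For a path or cycle $W$ of $G_x$, let $\chi_W$ count $+1$ for each arc used forward and $-1$ for each arc used backward. If $W$ is an $s$–$t$ path or a cycle, then $x-\varepsilon\chi_W$ is feasible for small $\varepsilon>0$, with value $dx-\varepsilon$ or $dx$, respectively. We call such a $W$ *safe* if the open arcs of $x$ together with the full arcs of $W$ contain no $s$–$t$ path of $N$.

**Lemma 2.1.** *Let $x\in X_M$, let $W$ be safe, and let $\varepsilon>0$ be smaller than all positive numbers among $x_h$ and $c_h-x_h$ $(h\in E)$. Put $z=x-\varepsilon\chi_W$. Then at most $n$ augmentations turn $z$ into a maximal flow $x'$ with*

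$$x'\ge z,\qquad dx'\le dz,\qquad \|x'-x\|_\infty\le(n+1)\varepsilon. \tag{2.2}$$

*If $q$ is an integer and $qz$ is integral, then so is $qx'$.*

*Proof.* Since $W$ is safe, $z$ has no open $s$–$t$ path. As long as there is an open cycle or an open $t$–$s$ path, augment along it until one of its arcs is full. This opens no arc, does not raise the value and preserves integrality of $q$ times the flow. After at most $n$ augmentations the flow is maximal by (2.1).

Each cycle or path used contains an arc which is full in $x$, because $x$ is maximal. In $z$ these arcs have total slack at most $n\varepsilon$. Hence the augmented amounts sum to at most $n\varepsilon$, which gives (2.2). □

We call $x'$ a *completion* of $z$.

**Lemma 2.2.** *For $x\in X_M$ the following are equivalent.*

*(i) $x$ is not a local minimum.*

*(ii) $G_x$ has an $s$–$t$ path $W$ with $x-\varepsilon\chi_W\in X_M$ for all small $\varepsilon>0$.*

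*(iii) $G_x$ has a safe $s$–$t$ path.*

*If $x$ is a vertex, they hold if and only if AVS can make a step from $x$.*

*Proof.* Assume (i). Take $z\in X_M$ with $dz<dx$, so close to $x$ that every arc open in $x$ is open in $z$. A decomposition of $x-z$ contains a path $W$ from $s$ to $t$. This is a path of $G_x$, and its forward arcs are open in $z$. So every arc open in $x-\varepsilon\chi_W$ is open in $z$, and (ii) follows from (2.1). Clearly (ii) implies (iii), and (iii) implies (i) by Lemma 2.1.

Let $x$ be a vertex. Under (ii), for small $\varepsilon$ the minimal face containing $x-\varepsilon\chi_W$ contains $x$ and lies in $X_M$. Since $x$ does not minimize the value on this face, the face has an improving edge at $x$. Conversely, an improving edge in $X_M$ gives (i). □

## 3. Finding a Local Minimum

Let $U$ be the total capacity of the arcs incident to $s$. All flow values lie in an interval of length $U$.

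**Theorem 3.1.** *For any network with integer capacities, a local minimum of Problem $P$ can be computed in at most $(n+1)(U+1)$ iterations, each taking time polynomial in the input size. In particular, polynomial time suffices when $U$ is polynomially bounded.*

Section 4 shows that it is NP-hard to decide whether a safe $s$–$t$ path exists. We therefore also accept a safe cycle which leads to a larger face of the same value. To prove the theorem we need two lemmas. The first finds one of these two objects whenever a safe path exists, and the second shows that either one gives progress.

Fix $x\in X_M$. A *cluster* is a connected component of the undirected graph on $V$ formed by the free arcs. Let $C(i)$ be the cluster of node $i$, and let $Q$ be the set of nodes having an open path to $t$. An *approach* to $i$ is an $s$–$i$ path of nonempty arcs of $N$ which avoids $Q$ and meets $C(i)$ only in $i$.

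For each node $i$ which has an approach, choose any one, $B_i$, and let

$$R_i=\{\,v\mid v\in V;\ \text{there is an open path from a node of }B_i\text{ to }v\,\}. \tag{3.1}$$

Then $s\in R_i$, $t\notin R_i$, and every arc of $N$ leaving $R_i$ is full. Delete the forward copies of these arcs from $G_x$, and call the result $G_x^i$. This graph contains $B_i$ and all copies of open arcs. All its $s$–$t$ paths and cycles are safe, since they open no arc leaving $R_i$.

We look in $G_x^i$ for an object $W$ of one of three types.

(T1) An $s$–$t$ path.

(T2) A cycle through an empty arc.

(T3) A cycle which runs from $i$ to a node $j$ along copies of free arcs, then leaves $C(i)$, and meets $C(i)$ again only on returning to $i$. Here we require that $N$ has no directed free path from $i$ to $j$.

For each $i$, graph search finds $B_i$, $R_i$ and such an object, if there is one, in linear time. For (T2) one uses strong components. For (T3) one searches backward from $i$ through the nodes outside $C(i)$ and looks for an arc from an eligible $j$ to one of the outside nodes found. The part from $i$ to $j$ always exists, since free arcs have both copies.

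**Lemma 3.2.** *If $x$ is not a local minimum, then some $G_x^i$ contains an object of type (T1), (T2) or (T3), however the approaches were chosen.*

*Proof.* By Lemma 2.2 there is a safe $s$–$t$ path. Take one, $W$, with the fewest nonfree arcs. Between its first and last visits to a cluster it uses only free arcs, since otherwise we could reroute that part inside the cluster and keep it safe. Thus $W$ passes through distinct clusters $C_0,\dots,C_r$, entering $C_\ell$ at $i_\ell$ and leaving it at $j_\ell$, where $i_0=s$ and $j_r=t$.

Call $\ell$ *straight* if $N$ has a directed free path from $i_\ell$ to $j_\ell$ and, in case $\ell<r$, the arc by which $W$ leaves $C_\ell$ is full. If every index were straight, these paths and full arcs would form an $s$–$t$ path of $N$, contrary to safety. Let $k$ be the first index which is not straight, and put $i=i_k$. The free paths and full arcs for $\ell<k$ form an $s$–$i$ path, and it avoids $Q$ because $W$ is safe. So $i$ has an approach and $G_x^i$ is defined.

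Suppose that $G_x^i$ has no object of type (T1) or (T2). Since $B_i$ lies in $G_x^i$, the part of $W$ after $i$ uses a deleted arc. Let $v$ be the tail of the first such arc, and let $W'$ be the part of $W$ from $i$ to $v$. The deleted arc is full, so $v=j_\ell$ for some $\ell$ with $k\le\ell<r$. Also $v\in R_i$, so there is an open path $O$ from a node $u$ of $B_i$ to $v$.

Following $B_i$ from $u$ to $i$, then $W'$, and then $O$ backward, we get a closed walk in $G_x^i$. As there is no object of type (T2), this walk has no empty arc. In particular $O$ is free and $u\in C_\ell$.

*case 1: $\ell=k$.* Then $u=i$, because $B_i$ meets $C_k$ only in $i$. The path $O$ and the deleted arc show that $k$ is straight, a contradiction.

*case 2: $\ell>k$.* The arc by which $W$ leaves $C_k$ lies on $W'$. It is neither free nor empty, so it is full. Since $k$ is not straight, there is no directed free path from $i$ to $j_k$. After $j_k$ the closed walk runs through $C_{k+1},\dots,C_\ell$ and then along $B_i$, so it stays outside $C_k$ until it reaches $i$. Shortening this part to a path yields a cycle of type (T3). □

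Let $f(x)$ denote the number of free arcs of $x$.

**Lemma 3.3.** *Let $q$ be a positive integer with $qx$ integral, and put $\varepsilon=1/((n+2)q)$. Let $W$ be an object of type (T1), (T2) or (T3), and let $x'$ be a completion of $x-\varepsilon\chi_W$. Then either $dx'<dx$, or $dx'=dx$ and $f(x')>f(x)$.*

*Proof.* We have $dx'\le dx$, with strict inequality for (T1). So assume $dx'=dx$. By (2.2), $\|x'-x\|_\infty<1/q$. Hence free arcs stay free, and a nonfree arc becomes free if its flow changes. It remains to exclude the case that $x'-x$ vanishes on all nonfree arcs.

For (T2) this case does not occur, since $x'_h\ge\varepsilon$ on the empty arc $h$ of $W$.

For (T3), suppose that it occurs. As $dx'=dx$, the vector $x'-x$ is conserved at every node, including $s$ and $t$. So its restriction to the free arcs of $C(i)$ is a circulation. Therefore the vector

$$(x'-x)+\varepsilon\chi_W,$$

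restricted to these arcs, sends $\varepsilon$ units from $i$ to $j$. It is nonnegative by (2.2), so its support contains a directed free path from $i$ to $j$. This contradicts (T3). □

**Face Expansion Search (FES) Procedure**

$\langle\langle$Initialization$\rangle\rangle$

Let $x^0$ be an integral maximizer of $\sum_h x_h$ over $X$, and set $k\leftarrow0$.

$\langle\langle$Step $k\rangle\rangle$

$\langle k1\rangle$ Search the graphs $G^i_{x^k}$ for an object $W$ of type (T1), (T2) or (T3). If there is none, output $x^k$ and stop.

$\langle k2\rangle$ Set $\varepsilon\leftarrow(n+2)^{-f(x^k)-1}$ and compute a completion $x'$ of $x^k-\varepsilon\chi_W$.

$\langle k3\rangle$ If $dx'=dx^k$, set $x^{k+1}\leftarrow x'$. Otherwise let $x^{k+1}$ be an integral minimizer of $dx$ over the minimal face of $X$ containing $x'$. Increase $k$ by one and repeat.

*Proof of Theorem 3.1.* We claim that each iterate $x$ satisfies

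$$x\in X_M,\qquad dx\in\mathbb Z,\qquad (n+2)^{f(x)}x\in\mathbb Z^n. \tag{3.2}$$

This is clear for $x^0$. It holds for the minimizers taken in $\langle k3\rangle$, because $X_M$ is a union of faces. When $dx'=dx^k$, it follows from Lemmas 2.1 and 3.3.

In each step either the value drops by at least one, or it stays the same and $f$ grows. Since $0\le f\le n$, the integer $(n+1)dx-f(x)$ strictly decreases. It takes at most $(n+1)(U+1)$ values.

An iteration consists of $O(m)$ graph searches, at most $n$ augmentations and at most one minimum cost flow computation. By (3.2) all numbers have polynomial length. The output is a local minimum by Lemma 3.2. □

**Corollary 3.4.** *For integer capacities written in binary, finding a local minimum of Problem $P$ is not NP-hard unless $\mathrm{NP}=\mathrm{coNP}$.*

*Proof.* We use the standard argument of Johnson, Papadimitriou and Yannakakis [5]. A flow which satisfies (3.2) and passes the stopping test $\langle k1\rangle$ always exists. It has polynomial size, can be recognized in polynomial time, and is a local minimum. A nondeterministic machine can therefore guess and verify a valid answer to each query of a reduction from satisfiability, and so certify unsatisfiability. □

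## 4. Hardness of Finding a Locally Minimal Vertex

**Theorem 4.1.** *Restrict Problem $P$ to acyclic networks with unit capacities.*

*(i) It is NP-hard to find a locally minimal vertex, or only the flow value of one. This holds even for networks in which every locally minimal vertex is globally optimal.*

*(ii) For every fixed $\delta\in(0,1)$, it is NP-hard to find a local minimum lying on a face of $X$ of dimension at most $n^{1-\delta}$.*

*(iii) It is coNP-complete to decide whether a given vertex in $X_M$ is a local minimum.*

We encode a formula by paths with forbidden pairs, an idea of Gabow, Maheshwari and Osterweil [3]. One such encoding is not enough, because the flow can be moved at no cost into a position which obstructs the encoded paths. We use several copies and limit the amount of flow which can be so moved. An integral flow then cannot obstruct all copies.

Let $\varphi$ be a formula in conjunctive normal form with variables $\xi_1,\dots,\xi_p$ and $r$ clauses of three literals each. Given lists of literals $L_1,\dots,L_\ell$, a *lane* from $a$ to $b$ has nodes $a=a_0,a_1,\dots,a_\ell=b$. For each literal in $L_j$ it has one more node, labeled by that literal, with an arc from $a_{j-1}$ and an arc to $a_j$, both of capacity one. In a *truth lane* the lists are $(\xi_j,\bar\xi_j)$ for $j=1,\dots,p$. In a *clause lane* they are the clauses.

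For $K\ge3$, the network $N(\varphi,K)$ has nodes $s,t,u,u',v,v'$ and $K$ *blocks*. Block $i$ consists of the following.

- Nodes $\sigma_i,\tau_i$ and a *bridge* $(\sigma_i,\tau_i)$ of capacity one.
- Two truth lanes from $u$ to $\tau_i$ and two clause lanes from $\sigma_i$ to $v$, all with new inner nodes.
- A *conflict arc* of capacity two from each labeled node of these truth lanes to each node of these clause lanes bearing the opposite literal.

The remaining arcs are as follows.

| kind | arc | capacity |
|---|---|---|
| *tight* | $(s,\sigma_i)$ | $6$ |
| *tight* | $(\tau_i,t)$ | $4$ |
| *tight* | $(s,u')$ | $4K-1$ |
| *tight* | $(v',t)$ | $6K-1$ |
| *wide* | $(\sigma_i,t),\ (s,\tau_i)$ | $7$ |
| *wide* | $(s,u),\ (u',u),\ (u',t),\ (v,t),\ (v,v'),\ (s,v')$ | $7K$ |

The network is acyclic, and by flow conservation no wide arc or conflict arc can be full. Each tight arc forms an $s$–$t$ path with one wide arc. An $s$–$t$ path without tight arcs begins with $(s,u)$ and ends with $(v,t)$. Hence

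$$x\in X_M\iff\text{all tight arcs are full and there is no open }u\text{–}v\text{ path}. \tag{4.1}$$

Every $u$–$v$ path starts in a truth lane, takes one conflict arc and ends in a clause lane of the same block. It contains no bridge. Call a walk in $G_x$ *harmless* if it uses only copies of open arcs and of bridges. A harmless $s$–$t$ walk contains a safe path, so there is none at a local minimum.

Let $x\in X_M$. In block $i$, let $g_i$ be the total slack $c_h-x_h$ of the four arcs leaving $u$, and let $g_i'$ be that of the six arcs entering $v$. Let $\eta_i$ be the total flow on the conflict arcs minus the flow on the bridge. Put $g=\sum_i g_i$ and $g'=\sum_i g_i'$. Flow conservation gives

$$x(s,\tau_i)=g_i+\eta_i,\qquad x(\sigma_i,t)=g_i'+\eta_i, \tag{4.2}$$

$$x(s,u)-x(u',t)=1-g,\qquad x(v,t)-x(s,v')=1-g'. \tag{4.3}$$

Summing over the arcs leaving $s$, we obtain

$$dx=10K+x(u',t)+x(s,v')+\sum_i\eta_i. \tag{4.4}$$

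At an inner node of a truth lane, the slack of the outgoing lane arcs equals that of the incoming ones plus the flow on the conflict arcs at the node. So an open path in the lane leads to $\tau_i$ from the head of any open lane arc and from the tail of any nonempty conflict arc. Symmetrically, an open path in a clause lane leads from $\sigma_i$ to the tail of any open lane arc and to the head of any nonempty conflict arc. This has three consequences.

(a) If $g_i>0$, a truth lane contains an open $u$–$\tau_i$ path. So there is a harmless walk from $\tau_i$ to $u$.

(b) If $g_i'>0$, a clause lane contains an open $\sigma_i$–$v$ path. So there is a harmless walk from $v$ to $\sigma_i$.

(c) If $\eta_i\ge0$, there is a harmless walk from $\tau_i$ to $\sigma_i$. If the bridge is open, use it backward. Otherwise some conflict arc is nonempty. Go backward from $\tau_i$ to its tail, forward along it, and backward to $\sigma_i$.

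**Lemma 4.2.** *Every maximal flow $x$ has $dx\ge10K-1$. If $dx<10K$, then $\varphi$ is satisfiable.*

*Proof.* By (4.2) and (4.3), $\sum_i\eta_i\ge-g$ and $x(u',t)\ge g-1$. The first claim follows from (4.4).

If $dx<10K$, then some $\eta_i$ is negative, so $g_i,g_i'>0$ by (4.2). The open path in (a) selects a truth assignment, and the one in (b) selects a literal in each clause. By (4.1) no conflict arc joins the two paths, so all selected literals are true. □

**Lemma 4.3.** *At a local minimum $x$ we have $\eta_i\le0$ for all $i$ and $x(u',t)=x(s,v')=0$. In particular $dx\le10K$.*

*Proof.* If $\eta_i>0$, then $(s,\tau_i)$ and $(\sigma_i,t)$ are nonempty, and (c) gives a harmless $s$–$t$ walk. Hence $\eta_i\le0$ for all $i$.

Suppose $x(u',t)>0$. Then $u,u',t$ is a harmless walk, so there is none from $s$ to $u$. Thus $x(s,u)=0$. Also $x(s,\tau_i)=0$ for all $i$, since otherwise $g_i>0$ by (4.2) and (a) applies. Now (4.2) and (4.3) give

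$$g_i=-\eta_i\le g_i',\qquad g'\ge g>1,\qquad x(s,v')>0.$$

Choose $i$ with $g_i>0$. Then $g_i'>0$, and the bridge is nonempty because $\eta_i<0$. By (b) and (a) there is a harmless walk through $s,v',v,\sigma_i,\tau_i,u$, a contradiction.

Suppose $x(s,v')>0$. Then there is no harmless walk from $v$ to $t$. In the same way we get $x(v,t)=0$, $x(\sigma_i,t)=0$ for all $i$, and $g\ge g'>1$. So $x(u',t)>0$, which has been excluded. □

Call a block *integral* if $x$ is integral on its lanes, its conflict arcs and its bridge.

**Lemma 4.4.** *If $\varphi$ is satisfiable and $x$ is a local minimum with at least three integral blocks, then $dx<10K$.*

*Proof.* Suppose not. By Lemma 4.3, (4.3) and (4.4), all $\eta_i$ vanish and $g,g'\le1$.

There is a harmless walk from $s$ to $u$. Indeed, if $g=0$ then $x(s,u)=1$. Otherwise $x(s,\tau_j)=g_j>0$ for some $j$, and (a) applies. Similarly there is a harmless walk from $v$ to $t$.

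At most one integral block has $g_i>0$, and at most one has $g_i'>0$. Take an integral block $i$ with $g_i=g_i'=0$. Since $\eta_i=0$, its conflict arcs carry at most one unit in total, so at most one of them is nonempty. Hence one of its truth lanes and one of its clause lanes meet no nonempty conflict arc. As $g_i=g_i'=0$, all arcs of these two lanes are full.

Fix a satisfying assignment, and choose a path through each of the two lanes whose labels are all true. In $G_x$, walk harmlessly from $s$ to $u$, along the first path to $\tau_i$, by (c) to $\sigma_i$, along the second path to $v$, and harmlessly to $t$. Apart from bridges, the only full arcs used are those of the two chosen paths.

Suppose that opening these arcs creates an open $u$–$v$ path. It lies in block $i$. Its first and last arcs are newly opened, because $g_i=g_i'=0$. So it runs in the two chosen lanes, and hence along the chosen paths. Its conflict arc then joins two true literals, which is impossible. Thus the walk contains a safe $s$–$t$ path, contrary to Lemma 2.2. □

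*Proof of Theorem 4.1.* Replace each arc of capacity $q$ by $q$ parallel unit arcs. The resulting network $N'$ has $n\le KL$ arcs, where $L=8p+36r+77$. Summing over parallel arcs maps flows of $N'$ to flows of $N(\varphi,K)$ of the same value. A bundle contains an open arc, or a nonempty arc, exactly when the summed arc is open, or nonempty. By (2.1) and Lemma 2.2(iii), a flow of $N'$ is therefore maximal, or a local minimum, exactly when its image is.

(i) Take $K=3$. Vertices are integral. By Lemmas 4.2–4.4, every locally minimal vertex has value $10K-1$ if $\varphi$ is satisfiable, and $10K$ otherwise. In both cases it is globally optimal by Lemma 4.2.

(ii) Let $x$ be a local minimum of $N'$ on a face of dimension $k\le n^{1-\delta}$. Identify $s$ with $t$, so that $x$ becomes a circulation. No cut contains exactly one arc with fractional flow, so each such arc lies on an undirected cycle of such arcs. These arcs are free, and hence their cycle space has dimension at most $k$. They are therefore covered by at most $k$ undirected cycles.

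The three nodes $s=t$, $u$ and $v$ separate the blocks from each other, so one cycle uses arcs of at most three blocks. Thus at least $K-3k$ blocks are integral. Take $K=(6L)^{\lceil1/\delta\rceil}$, which is polynomial in the size of $\varphi$. Then $k\le K^{1-\delta}L\le K/6$, and $K-3k\ge3$. By Lemmas 4.2 and 4.4, $dx<10K$ if and only if $\varphi$ is satisfiable.

(iii) Take $K=3$. Consider the flow of $N(\varphi,K)$ with all tight arcs and lane arcs full, with

$$x(s,u)=x(v,t)=1,\qquad x(u',u)=4K-1,\qquad x(v,v')=6K-1,$$

and with all other arcs empty. It is maximal and has value $10K$. Any 0–1 flow $x^\circ$ of $N'$ mapping to it is a vertex. By Lemmas 4.2 and 4.4, $x^\circ$ is a local minimum if and only if $\varphi$ is unsatisfiable. Membership in coNP follows from Lemma 2.2(iii). □

*Remark 4.5.* These networks do have obvious fractional local minima. Modify the flow in (iii) by putting $1-1/(4K)$ on every arc of every truth lane, $1/K$ on each $(s,\tau_i)$, and $0$ on $(s,u)$. In every nearby maximal flow all truth lanes are entirely open, so (4.1) forces $g'=0$. By (4.2) and (4.4), its value is at least $10K$. One unit of slack, spread thinly, obstructs all blocks at once.

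The same networks show that Theorem 3.1 depends on the objective being the flow value.

**Corollary 4.6.** *For acyclic networks with unit capacities, it is NP-hard to find any local minimizer over $X_M$ of a given linear function with integer coefficients of absolute value at most $n+2$.*

*Proof.* Use $N'$ with $K=3$. Let $\omega(x)$ be $g+g'$ plus the total flow on the bridges. This is an affine function with coefficients $0,\pm1$. Let $x$ locally minimize $(n+1)dx+\omega(x)$ over $X_M$. A path as in Lemma 2.2(ii) would decrease this function, so $x$ is a local minimum of $P$.

Suppose that $\varphi$ is satisfiable and $dx=10K$. Then all $\eta_i$ vanish. If $\omega(x)=0$, all conflict arcs are empty and all blocks are integral, contrary to Lemma 4.4. So $\omega(x)>0=\omega(x^\circ)$. By (4.1) the segment $[x,x^\circ]$ lies in $X_M$, and the function decreases along it, a contradiction. With Lemmas 4.2 and 4.3 we conclude that $dx<10K$ if and only if $\varphi$ is satisfiable. □

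## 5. Length of Adjacent Vertex Search

Theorem 4.1(iii) concerns the cost of one step of AVS. For large capacities the number of steps is a second obstacle. The following construction adapts the nested networks of Zadeh [17], with maximality taking over the role of the arc costs.

**Theorem 5.1.** *For each $k\ge1$ there is an acyclic network with $30k+6$ arcs and integer capacities at most $2^{k+1}$, and a vertex in $X_M$ from which every run of AVS makes exactly $2^k$ steps.*

*Proof.* *Wide* arcs will have capacity $2^{k+1}$. We use four gadgets.

- A *supply* of size $\gamma$ at $w$ consists of a new node $q$, a *tight* arc $(s,q)$ of capacity $\gamma$, and wide arcs $(q,t)$ and $(q,w)$.
- A *split supply* of size $\gamma$ at $(w,v)$ has in addition a new node $r$, wide arcs $(q,r)$ and $(s,r)$, and a *gate* $(r,v)$ of capacity $\gamma$.
- *Demands* and *split demands* arise from these by reversing all arcs and exchanging $s$ and $t$.

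The *share* of a gadget is the flow on its arc between $q$ and $w$.

Take nodes $a_0=b_0$ and $a_j,b_j$ for $j=1,\dots,k$. For each such $j$ add six gadgets of size $\gamma_j=2^{j-1}$:

- split supplies at $(a_{j-1},a_j)$ and $(a_{j-1},b_j)$, with shares $\alpha_j$ and $\alpha_j'$;
- split demands at $(b_{j-1},a_j)$ and $(b_{j-1},b_j)$, with shares $\beta_j$ and $\beta_j'$;
- a demand at $a_j$ and a supply at $b_j$.

Finally add a *main* supply at $a_k$ and a *main* demand at $b_k$, both of size $2^k$.

The network is acyclic, and wide arcs are never full. Each tight arc forms an $s$–$t$ path with a wide arc. An $s$–$t$ path without tight arcs consists of two wide arcs and the two gates at some $a_j$ or $b_j$, $j\ge1$. So a flow is maximal if and only if all tight arcs are full and at least one gate is full at each of these nodes.

Call a wide arc a *side arc* if it is incident to $s$ or $t$ and does not belong to a main gadget. Let $Z$ be the set of maximal flows whose side arcs are empty. In such a flow each gate carries the size of its gadget minus the share, so

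$$\alpha_j\beta_j=\alpha_j'\beta_j'=0. \tag{5.1}$$

By conservation the two main gadgets have the same share $\theta\in[0,2^k]$, and the flow value is a constant minus $\theta$. Define

$$\theta_k=\theta,\qquad\theta_{j-1}=|\theta_j-\gamma_j|, \tag{5.2}$$

so that $0\le\theta_j\le2^j$.

Suppose that $a_j$ receives $\theta_j$ from the gadgets of level $j+1$ and that $b_j$ sends $\theta_j$ to them. For $j=k$, with the main gadgets as level $k+1$, this is true. Conservation at $a_j$ and $b_j$ reads $\alpha_j-\beta_j=\beta_j'-\alpha_j'=\theta_j-\gamma_j$. With (5.1) it gives

$$\alpha_j=\beta_j'=\max\{\theta_j-\gamma_j,0\},\qquad\alpha_j'=\beta_j=\max\{\gamma_j-\theta_j,0\}. \tag{5.3}$$

Hence $\alpha_j+\alpha_j'=\beta_j+\beta_j'=\theta_{j-1}$, and (5.3) holds for all $j$ by downward induction. Conversely, (5.3) defines a flow $x(\theta)\in Z$ for each $\theta\in[0,2^k]$. So $Z$ is a continuous curve along which the value decreases at unit rate.

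The quantity $\theta_0=\alpha_1+\alpha_1'$ is linear in the flow. By (5.2), as a function of $\theta$ it has slopes $\pm1$ and values in $[0,1]$. Therefore $\theta$ varies by at most one on any line segment contained in $Z$.

The set $\{x(0)\}$ is the intersection of $X_M$ with a face of $X$, so $x(0)$ is a vertex. Start AVS there. An edge direction of $X$ is a nonzero solution of $Aw=0$ of minimal support. By flow decomposition, an improving edge at a vertex $x\in Z$ thus has direction $-\chi_W$ for an $s$–$t$ path $W$ of $G_x$. The only copy of an empty side arc enters $s$ or leaves $t$, so $W$ uses no side arc and the edge lies in $Z$.

Each step therefore raises $\theta$ by at most one, and by integrality by exactly one. No $x(\theta)$ with $\theta<2^k$ is a local minimum, so by Lemma 2.2 the run ends only at $\theta=2^k$. □

## 6. Conclusions

For unit capacities, a local minimum of the minimum maximal flow problem can be found in polynomial time, while finding a locally minimal vertex is NP-hard. The FES Procedure can take the place of AVS in a global method. The value is constant on the minimal face containing its output, so any vertex of that face is an incumbent of the same value, although it need not be locally minimal.

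We have not obtained an algorithm which is polynomial in the length of binary capacities. By Corollary 3.4 that problem is not NP-hard unless $\mathrm{NP}=\mathrm{coNP}$, and by Theorem 5.1 no pivoting rule makes AVS polynomial from every start. It remains open whether the problem is solvable in polynomial time or is hard for the class PLS of [5].
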